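# A Complete Graphical Criterion for Approximate Robust Off-Policy Evaluation via Human Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust off-policy evaluation (OPE) reports the worst value that a policy can have after its environment shifts. The report becomes less pessimistic when an expert states which mechanisms may shift and what each shift may depend on. Such inputs usually destroy dynamic programming, and the general problem is NP-hard. We determine exactly which inputs can still be evaluated to arbitrary accuracy in polynomial time. We treat every fixed causal diagram, with any set of shifting mechanisms, additive rewards, bounded likelihood ratios and arbitrarily large domains. If two separation conditions hold, the worst-case value has an efficient polynomial-time approximation scheme. If either fails, estimating it to within an explicit constant is NP-hard. The conditions can be checked in polynomial time, and they cover many non-rectangular uncertainty sets. In particular, they hold whenever each shift may depend on all of its causes. In that case the number of simulator calls needed does not depend on the size of the state space.

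## 1 Introduction

OPE uses logged data to predict how a policy would perform. In medicine, the policy is often deployed at a site that differs from the one that produced the data. A robust evaluation therefore minimizes the policy's value over a set of plausible environments. If that set is too large, good policies are rejected.

Singh, Joshi, Doshi-Velez and Lakkaraju [1] proposed to shrink the set with human input. Their expert names one block of features that may shift. In a Markov decision process (MDP), the shift of this block may depend on the whole state and action, so a robust Bellman equation applies. They leave richer inputs about conditional distributions for future work.

An expert often knows more than this. Two laboratory tests may drift separately, and each drift may depend on only a few patient characteristics. Using such knowledge makes the problem non-convex. We ask which knowledge an efficient algorithm can use. Since the model is estimated from data, the relevant goal is a small additive error.

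Table 1 shows that the answer is delicate. One edge can make approximation intractable, and a second edge can make it tractable again.

| Expert input | Computing the worst-case value |
|---|---|
| Only $L_1$ shifts | Exact in polynomial time |
| $L_1$ and $L_2$ shift | NP-hard, but polynomial for every fixed accuracy |
| The same, with an edge $A_1\to A_2$ | NP-hard even to within a constant |
| The same, with edges $A_1\to A_2$ and $A_1\to L_2$ | Polynomial for every fixed accuracy |

*Table 1. A contextual bandit with covariates $A_1,A_2$, test results $L_1,L_2$, and edges $A_1\to L_1$ and $A_2\to L_2$. The treatment and the reward may depend on all four variables.*

Our contributions are the following.

- We give a graphical criterion, *admissibility*. Unless P = NP, a diagram has a polynomial-time approximation scheme if and only if it is admissible (Theorem 1).
- For admissible diagrams we give an elimination algorithm that finds a nearly worst shift. It needs no Bellman equation.
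- For every other diagram, and every likelihood-ratio bound above one, we prove that a constant additive error is NP-hard to achieve.
- We show that every diagram has an admissible causal relaxation that is no more pessimistic than the rectangular one. Its simulation cost is independent of the domain sizes (Corollary 1).

## 2 Related work

**Evaluation under structured shifts.** Worst-case evaluation has been developed for a shift in one marginal distribution [2] or one conditional distribution [3], and extended to policies in [1]. Thams et al. [4] allow parametric shifts in several mechanisms and optimize a second-order approximation. Wang et al. [5] bound the effect of changing several mechanisms in a Bayesian network.

**Robust MDPs.** Rectangular sets permit dynamic programming [6], and in full generality no other sets do [7]. Non-rectangular evaluation is strongly NP-hard [8] and $\forall\mathbb R$-complete [9]. Li et al. [10] give one method whose time is exponential in the dimension of the set, and another whose error grows with its non-rectangularity. For products of per-feature sets, Schnitzer et al. [11] enumerate vertices or use relaxations.

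**Influence diagrams.** Shifting mechanisms behave like cooperating decision makers with limited information. Soluble diagrams are solved by backward induction [12, 13], and our condition (C1) is the separation condition of that theory. Exact optimization is hard already with two decision makers [14]. Approximation schemes are known when both treewidth and domain sizes are bounded [15]. Our domains are unbounded, as state spaces are in [1].

**Techniques.** Guessing an optimal solution on a random sample and responding optimally to the guess is the exhaustive sampling method for dense constraint problems [16]. It is also used for games with independent questions [17], and it already suggests the second row of Table 1. Optimization over overlapping pairs of independent variables is related to nondeterministic property testing [18]. Our reductions use the bilinear form of Max-Cut [19] and one-time pads along active paths, as in completeness proofs for the value of information [20, 21].

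To our knowledge, the criterion, the elimination algorithm and the matching hardness for every inadmissible diagram are new.

## 3 Preliminaries

**Notation.** Let $G$ be a directed acyclic graph whose nodes are variables $V$ and reward nodes $\mathcal Y$. Reward nodes have no children. The *family* of $v$ is $F_v=\{v\}\cup\mathrm{pa}(v)$. The set $\mathrm{An}(A)$ consists of $A$ and its ancestors. We write $i\prec j$ if $i$ is a proper ancestor of $j$, and $\mathcal Y_j$ for the reward nodes that descend from $j$.

The *moral graph* of $\mathrm{An}(A)$ joins two nodes if both lie in the family of one node of $\mathrm{An}(A)$. For possibly overlapping sets, $A\perp B\mid C$ means that every path from $A$ to $B$ in the moral graph of $\mathrm{An}(A\cup B\cup C)$ meets $C$. One-vertex paths count. Equivalently, $A\cap B\subseteq C$ and $C$ d-separates $A\setminus C$ from $B\setminus C$. This implies conditional independence in every Bayesian network on $G$ [22]. We abbreviate
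$$A\bowtie B\quad\text{for}\quad A\perp B\mid A\cap B .$$

### 3.1 Robust Evaluation with Bounded Ratios

An *instance* gives each variable a finite domain and a rational table $P_v(x_v\mid x_{\mathrm{pa}(v)})$. The product of the tables is the nominal law $P$. Each reward node $y$ carries a function $Y_y\ge0$ of its parents, with $\sum_y\max Y_y\le1$.

Fix a rational $\Lambda>1$. A *feasible ratio* for node $i$ is a function $w_i(x_{F_i})\in[0,\Lambda]$ such that $w_iP_i$ is again a conditional distribution. Each row of the table thus ranges over the CVaR uncertainty set used in [1], with subpopulation size $1/\Lambda$.

### 3.2 Contextual Bandits and MDPs

Actions are variables whose tables are the target policy. A contextual bandit has one action and one reward. A finite-horizon MDP is unrolled in time, with a reward node for each step. As in [1], the shifts at different steps are chosen separately.

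## 4 Our Framework

**Assumption 1 (Expert input).** The expert supplies $G$ and a set $\Sigma\subseteq V$ of $m$ *shifting nodes*. At deployment, each $P_i$ with $i\in\Sigma$ is replaced by $w_iP_i$ for a feasible ratio $w_i$. All other tables are unchanged.

We call $(G,\Sigma)$ the *diagram*. We assume that every shifting node has a reward descendant, since the others are irrelevant. The robust value is
$$\mathcal R=\min_w J(w),\qquad J(w)=\mathbb E_P\Big[\sum_{y}Y_y\prod_{i\in\Sigma}w_i\Big]. \tag{1}$$

### 4.1 Admissible Inputs

Two shifting nodes are *partners* if neither is an ancestor of the other and they have a common reward descendant. A *team* is a nonempty set $T\subseteq\Sigma$ that is connected in the graph of partners. Its common view and its rewards are
$$F_T=\bigcap_{j\in T}F_j,\qquad \mathcal Y_T=\bigcup_{j\in T}\mathcal Y_j .$$
If $|T|\ge2$, then $F_T\subseteq\mathrm{pa}(j)$ for every $j\in T$, because $j$ is not in a partner's family.

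**Definition 1.** A diagram is *admissible* if both of the following hold.

- **(C1)** $F_i\perp y\mid F_j$ whenever $i\prec j$ are shifting nodes and $y\in\mathcal Y_j$.
- **(C2)** $F_k\bowtie F_T$ whenever $k$ is a partner of a member of the team $T$.

Condition (C1) says that a later shift loses nothing by not seeing what an earlier one saw. Condition (C2) says that interacting views are dependent only through the variables they share. Appendix A shows how to check both in polynomial time.

**Theorem 1 (Dichotomy).** *Fix a diagram and $\Lambda>1$. Let $N$ be the size of the instance.*

*(a) Suppose the diagram is admissible. For $\epsilon\in(0,1)$, Algorithm 1 returns a feasible $w$ such that $J(w)\le\mathcal R+\epsilon$ with probability at least $1/2$. Its running time is $2^{(2\Lambda/\epsilon)^c}N^c$, where $c$ depends only on $G$. For each fixed $\epsilon$, a deterministic polynomial-time algorithm attains the same accuracy.*

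*(b) Suppose the diagram is not admissible. Then it is NP-hard to estimate $\mathcal R$ to within $\min(1,\Lambda-1)^2/(140m)$.*

The value $J(w)$ can be computed exactly in polynomial time. Repeating the algorithm and keeping the smallest value therefore makes the failure probability exponentially small. Parts (a) and (b) are proved in Appendices B and C.

The next statement shows that approximation is needed in part (a). Its first half is the classical soluble case, and its second half is a routine reduction.

**Proposition 1.** *If an admissible diagram has no partners, $\mathcal R$ can be computed exactly in polynomial time. If it has partners, no algorithm attains accuracy $\epsilon$ in time polynomial in $N$ and $1/\epsilon$, unless P = NP.*

### 4.2 Robust OPE for Admissible Inputs

To respond well to its partners, a shifting node only needs to know what they do on a few simulated episodes. By (C2), the episodes can be coupled so that each partner's behavior depends only on the variables shared with that partner. Guessing this behavior is a new decision, made from the shared variables and with boundedly many options. We assign it to a larger team and repeat.

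**Order.** Number $\Sigma$ so that descendants have smaller numbers than their ancestors. Process the teams in increasing order of $\sum_{i\in T}2^i$. Then subsets precede supersets. Also, $T'$ precedes $T$ whenever some member of $T$ is a proper ancestor of all members of $T'$.

**Profiles.** At each stage, a *profile* assigns a strategy to every unprocessed team.

- The strategy of $\{i\}$ is a feasible ratio $w_i$.
- The strategy of a larger team $T$ is a *label* $\lambda_T(x_{F_T})\in\{0,1\}^{b_T}$. Initially $b_T=0$.

Once $\{i\}$ has been processed, its ratio is given by a known rule
$$w_i(x_{F_i})=\phi_i\big(x_{F_i};\ (\lambda_T(x_{F_T}))_{T\ni i,\ T\text{ unprocessed}}\big). \tag{2}$$
The rule is a feasible ratio for each fixed value of the labels. The labels depend only on parents of $i$, so every profile defines a feasible shift.

**Scores.** In each *context* $z$, a team chooses a distribution $\rho_z$ over *options* $c$.

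- For $T=\{j\}$, $z$ is the value of $\mathrm{pa}(j)$, $c$ is the value of $X_j$, and $\rho_z\le\Lambda P_j(\cdot\mid z)$. Put $x(z,c)=(z,c)$.
- For $|T|\ge2$, $z$ is the value of $F_T$, $c$ is a label, and $\rho_z$ is a point mass. Put $x(z,c)=z$.

Let $U_T$ be the set of shifting nodes that are proper ancestors of all members of $T$. Let $I_y=(\Sigma\cap\mathrm{An}(y))\setminus U_T$, with $j$ also removed if $T=\{j\}$. Define
$$g(z,c)=\mathbb E_P\Big[\sum_{y\in\mathcal Y_T}Y_y\prod_{k\in I_y}w_k\ \Big|\ X_{F_T}=x(z,c)\Big], \tag{3}$$
where $\lambda_T$ is set to $c$ if $|T|\ge2$.

> **Algorithm 1: Robust OPE by eliminating teams**
>
> For each team $T$ in order:
>
> 1. Let $L=\Lambda$ if $|T|=1$, and $L=2^{b_T}$ otherwise. Draw $M=\lceil 2\cdot4^{m+1}\Lambda^{2m}\log(2L)/\epsilon^2\rceil$ independent seeds. Seed $t$ defines an episode $X^t(z,c)$ given $X_{F_T}=x(z,c)$, by the coupling of Lemma 3.
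> 2. For each later team $T'$ such that $T\cup T'$ is a team, append $M$ fields to the label of $T\cup T'$. Field $t$ is a guess of what $T'$ does in episode $t$. If $T'=\{k\}$, it is a value in $\{0,\Lambda\}$ standing for $w_k$. Otherwise it is a label of $T'$, of the length that label had before this round.
> 3. Let $\hat g(z,c)$ be the average of the integrand of (3) over the $M$ episodes, with the guesses substituted.
> 4. Let $\rho_z$ be an allowed choice that minimizes $\sum_c\rho_z(c)\hat g(z,c)$. It is a known function of $z$ and the new fields. Substitute it into the rules $\phi_i$ for $i\in T$.
>
> Return the ratios (2), which no longer contain any labels.

### 4.3 Robust OPE for Arbitrary Inputs

Giving a shifting node more parents enlarges the uncertainty set, so it yields a valid lower bound on $\mathcal R$. The rectangular relaxation $\mathcal R^{\rm rect}$ lets each shift depend on all earlier variables in a topological order. The *causal relaxation* $\mathcal R^{\rm causal}$ lets it depend only on its ancestors.

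**Corollary 1.** *The causal relaxation of every diagram is admissible, and $\mathcal R^{\rm rect}\le\mathcal R^{\rm causal}\le\mathcal R$. Suppose we can sample any row of any table and evaluate the rewards. Then $\mathcal R^{\rm causal}$ can be estimated to within $\epsilon$, with probability $2/3$, using a number of calls that depends only on $G$, $\Lambda$ and $\epsilon$.*

The gain can be large. Take independent fair coins $X_1,X_2$, of which only $X_2$ shifts, with reward $\mathbf 1\{X_1=X_2\}$ and $\Lambda=2$. Then $\mathcal R^{\rm causal}=1/2$, while the order $X_1,X_2$ gives $\mathcal R^{\rm rect}=0$.

### 4.4 Robust OPE from Logged Data

Polynomially many episodes suffice for every fixed diagram, so the obstacle in Theorem 1(b) is purely computational.

**Proposition 2.** *Suppose all variables are logged in $n$ independent episodes and the reward functions are known. Suppose that at each of the $h$ action nodes the target policy is at most $\Lambda$ times the logging policy. Let $\widehat{\mathcal R}$ be the value (1) when the non-action tables are replaced by empirical conditional frequencies. If $N_v$ is the number of entries in the table of $v$, then*
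$$\mathbb E|\widehat{\mathcal R}-\mathcal R|\le\Lambda^{m+h+1}\sum_{v\in V}\sqrt{N_v/n}.$$

Corollary 1 and both propositions are proved in Appendix D.

## 5 Examples

### 5.1 Robust OPE in Contextual Bandits

**One reward.** Here the criterion is pairwise. It holds exactly when (C1) holds and $F_j\bowtie F_k$ for all shifting nodes $j,k$ of which neither is an ancestor of the other (Appendix C.3). This gives Table 1.

**Overlapping causes.** Let $A,B,C$ be parentless covariates. Let three shifting measurements have parents $(A,B)$, $(B,C)$ and $(A,C)$. No variable is seen by all three, yet the diagram is admissible by Corollary 1.

**Two rewards.** Checking pairs of partners is no longer enough. Let $A\to B$, and let shifting nodes $i,j,k$ have parents $A$, $(A,B)$ and $B$. Let one reward have parents $(i,j)$ and the other $(j,k)$. Both pairs of partners satisfy $\bowtie$. However, (C2) fails for $i$ and the team $\{j,k\}$, whose view is $\{B\}$.

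### 5.2 Robust OPE in MDPs

**One shifting block.** In the model of [1], the shifting node at each step has parents $(s_t,a_t)$. The Markov property gives (C1), and there are no partners.

**Several shifting features.** Let several features shift separately at each step, each with parents $(s_t,a_t)$. This is a bounded-ratio version of the product sets in [11]. Partners belong to the same step and have the same parents, so the diagram is admissible.

**External disturbances.** Let each step have a parentless shifting disturbance, such as a slip in a gridworld. The shift is then common to all states, and the set is not rectangular. The diagram is admissible whatever the remaining dynamics are.

**Local physiological shifts.** Let glucose $g_{t+1}$ shift, with parents $g_t$, $a_t$ and diabetic status. Let another vital sign $v_{t+1}$ have parents $(v_t,a_t)$, and let the reward depend on both signs. The path $a_t\to v_{t+1}\to v_{t+2}\to y_{t+2}$ violates (C1) for $g_{t+1}\prec g_{t+2}$. So this input is hard to approximate already with two steps and time-dependent tables.

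For normalized discounted rewards, truncation after $H$ steps changes the value by at most $\gamma^H$. Hence, for fixed $\gamma$, Theorem 1(a) gives an approximation scheme whenever every finite unrolling is admissible.

## 6 Conclusions and Future Work

Two separation conditions decide whether an expert's input can be evaluated to arbitrary accuracy in polynomial time. The tractable inputs extend well beyond those that support dynamic programming.

The result is a classification, and Algorithm 1 is not practical as it stands. The diagram is fixed, and the constant $c$ grows quickly with the number of shifting nodes. We also do not treat shifts that must be identical at all time steps. Classifying those inputs, and reducing $c$, remain open.

**Broader implications.** All guarantees assume that the expert's diagram is correct. An omitted dependence can make an unsafe policy appear safe. An inadmissible input should therefore be repaired by adding dependencies, as in Corollary 1, which keeps the evaluation conservative.

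## Appendix A. Graphical lemmas

The relation $A\perp B\mid C$ is symmetric in $A,B$ and is preserved when either shrinks. We use two further rules.

- **(R1)** If $C\subseteq B$, $A\perp B\mid C$ and $A\perp W\mid B$, then $A\perp B\cup W\mid C$. This is the contraction property of d-separation [23].
- **(R2)** Let $\partial(A,B)$ be the set of vertices at which paths from $A$ first meet $B$ in the moral graph of $\mathrm{An}(A\cup B)$. For $C\subseteq B$, we have $A\perp B\mid C$ if and only if $\partial(A,B)\subseteq C$. This is immediate from the definition.

Applying (R2) to $\partial(B_1\cap B_2,A)$ gives
$$A\bowtie B_1\ \text{ and }\ A\bowtie B_2\quad\Longrightarrow\quad A\bowtie B_1\cap B_2. \tag{4}$$

**Remark (Checking admissibility).** Condition (C1) is a polynomial list of separation tests. A set is d-separated exactly when each of its elements is. So $F_k\bowtie F_T$ holds exactly when $\partial(\{v\},F_k)\subseteq F_T$ for all $v\in F_T$. To check (C2), fix $k$ and $v$, and search the partner graph from $k$ through nodes whose families contain $v$. Every family reached must contain $\partial(\{v\},F_k)$.

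**Lemma 1.** *Let $T$ be a team. Suppose $i\in\Sigma\setminus T$ is an ancestor of some member of $T$ and a partner of none. Then $i\in U_T$.*

*Proof.* Let $i\prec j$, and let $k\in T$ be a partner of $j$. Then $i$ and $k$ have a common reward descendant. They are not partners, so one is an ancestor of the other. Since $k\prec i$ would give $k\prec j$, we have $i\prec k$. The claim follows because $T$ is connected. ∎

**Lemma 2.**

*(i) Assume (C1). If $i\prec j$ are shifting nodes and $k$ is a partner of $j$, then $F_i\perp F_k\mid F_j$. In particular, $F_i\cap F_k\subseteq F_j$.*

*(ii) Assume (C1). If $i\in U_T$ and $y\in\mathcal Y_T$, then $F_i\perp y\mid F_T$.*

*(iii) Assume (C2). If $T$, $T'$ and $T\cup T'$ are teams, then $F_T\bowtie F_{T'}$.*

*Proof.* (i) Let $y\in\mathcal Y_j\cap\mathcal Y_k$. A moral path from $F_i$ to $F_k$ that avoids $F_j$ can be continued to $k$, and then along a directed path to $y$. The continuation avoids $F_j$ because $k\notin\mathrm{An}(j)$. This contradicts (C1).

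(ii) Put $\partial_j=\partial(F_i,F_j)$ for $j\in T$. Let $j,k\in T$ be partners. By (i) and (R1), $F_i\perp F_j\cup F_k$ given $\partial_j$, and likewise given $\partial_k$. By (R2), the same holds given $\partial_j\cap\partial_k$. Shrinking $F_j\cup F_k$ to $F_j$ and to $F_k$, and using (R2) again, gives $\partial_j=\partial_k$.

So all the sets $\partial_j$ coincide, and they lie in $F_T$. Hence $F_i\perp F_j\mid F_T$ for each $j\in T$. Choose $j$ with $y\in\mathcal Y_j$, and combine this with (C1) by (R1).

(iii) Induct on $|T'\setminus T|$. If it is zero, then $F_T\subseteq F_{T'}$ and the claim is trivial. Otherwise some $k\in T'\setminus T$ has a partner in $T$. Since $F_{T'}\subseteq F_k$, (C2) gives $F_{T'}\perp F_T\mid F_{T\cup\{k\}}$. Induction gives $F_{T'}\perp F_{T\cup\{k\}}\mid F_{T\cup T'}$. Apply (R1). ∎

The next lemma turns several separations into one coupling that respects all of them.

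**Lemma 3 (Local sampling).** *Let $P$ be a Bayesian network on $G$ and let $D\subseteq V$. There are a random seed $\omega$ and a map $X(x_D,\omega)$ with the following properties.*

- *If $P(x_D)>0$, then $X(x_D,\omega)$ has law $P(\cdot\mid x_D)$.*
- *For every $B$ with $B\bowtie D$, the subvector $X_B(x_D,\omega)$ depends on $x_D$ only through $x_{B\cap D}$.*

*Proof.* Delete $D$ from the moral graph of $\mathrm{An}(D)$. Given $x_D$, the remaining components are independent, and the law of each depends only on its neighbors in $D$. Sample each component by inverting its distribution function at its own uniform number. Use a fixed value if its law is undefined. Then sample the nodes outside $\mathrm{An}(D)$ from their tables, in topological order and in the same way. This gives the first property.

Suppose the computation of $X_v$, for $v\in B\setminus D$, reads $x_a$ with $a\in D$. Tracing the computation backwards gives a path from $v$ to $a$. It follows parent edges and then possibly crosses one component. This path lies in the moral graph of $\mathrm{An}(B\cup D)$ and meets $D$ only at $a$. Since $B\bowtie D$, we get $a\in B$. ∎

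## Appendix B. Proof of Theorem 1(a)

Consider the round of team $T$. A later team $T'$ is not a subset of $T$, so $T\cup T'$ is an unprocessed team with at least two members. Its view is part of the context of $T$. Hence step 4 preserves the form (2) and the feasibility of every profile.

Let $\mathrm{OPT}$ and $\mathrm{OPT}'$ be the least values of $J$ over profiles before and after the round. Condition on the earlier seeds, and fix a profile attaining $\mathrm{OPT}$. We show that
$$\mathbb E\,\mathrm{OPT}'\le\mathrm{OPT}+\epsilon/2^{m+1}. \tag{5}$$

**Step 1: the score is the right objective.** Let $D=F_T$ and $y\in\mathcal Y_T$, so that $D\subseteq\mathrm{An}(y)$. The shifted mean of $Y_y$ is $\mathbb E_P[Y_y\prod_{k\in\Sigma\cap\mathrm{An}(y)}w_k]$. Let $O$ be the component of $y$ after deleting $D$ from the moral graph of $\mathrm{An}(y)$.

By Lemma 2(ii), the families of nodes in $U_T$ are disjoint from $O$. A node $k\in I_y$ is not in $\mathrm{An}(D)$. Its directed path to $y$ therefore avoids $D$, and so $F_k\subseteq O\cup D$. Thus $\prod_{i\in U_T}w_i$ and $Y_y\prod_{k\in I_y}w_k$ are independent under $P$ given $X_D$.

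Let $\mu$ be the law of the context when only the nodes of $U_T$ shift. The strategy of $T$ affects only the ratios of its own members, so it affects neither $\mu$ nor the rewards outside $\mathcal Y_T$. With the other strategies fixed, summing over $y$ gives
$$J=\text{constant}+\sum_z\mu(z)\sum_c\rho_z(c)\,g(z,c). \tag{6}$$
Only values $x(z,c)$ of positive nominal probability contribute.

**Step 2: the guesses cover everything unknown.** Let $T'\ne T$ be an unprocessed team whose strategy enters (3). It contains a node $k\in I_y$, where $y\in\mathcal Y_j$ for some $j\in T$. We claim that $T\cup T'$ is a team.

- This is clear if $k=j$ or if $j,k$ are partners.
- Suppose $k\prec j$. Since $k\notin U_T$, Lemma 1 shows that $k$ belongs to $T$ or has a partner in $T$.
- Suppose $j\prec k$. Since $T'$ comes after $T$, we have $j\notin U_{T'}$. Lemma 1 shows that $j$ belongs to $T'$ or has a partner in $T'$.

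So $\hat g$ is well defined.

**Step 3: correct guesses form a valid profile.** Keep the old strategies of the later teams, and fill in the new fields as follows.

- If $|T'|\ge2$, set field $t$ to $\lambda_{T'}(X^t_{F_{T'}})$.
- If $T'=\{k\}$, set it to $\Lambda\mathbf 1\{\Lambda\theta_{k,t}<w_k(X^t_{F_k})\}$. Here the $\theta_{k,t}$ are independent and uniform on $[0,1]$, and they are used only in this analysis.

By Lemma 2(iii) and Lemma 3, $X^t_{F_{T'}}$ depends on $x(z,c)$ only through the coordinates in $F_T\cap F_{T'}=F_{T\cup T'}$. So these fields are a legitimate part of the label of $T\cup T'$. With them, each relevant $\hat g(z,c)$ is an average of $M$ independent variables in $[0,\Lambda^m]$ with mean $g(z,c)$.

**Step 4: the sampled response is nearly optimal.** Fix $z$ with $\mu(z)>0$, and put $\Delta(c)=\hat g(z,c)-g(z,c)$. Every allowed $\rho$ satisfies $\rho\le L\rho_0$, where $\rho_0$ is $P_j(\cdot\mid z)$ or the uniform law on labels. For $s>0$, Jensen's inequality gives
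$$\exp\big(s\sup_\rho|\langle\rho,\Delta\rangle|\big)\le L\,\langle\rho_0,e^{s|\Delta|}\rangle .$$
By Hoeffding's lemma, the right side has mean at most $2L\exp(s^2\Lambda^{2m}/(8M))$. Taking logarithms and optimizing $s$ yields
$$\mathbb E\sup_\rho|\langle\rho,\Delta\rangle|\le\Lambda^m\sqrt{\log(2L)/(2M)}\le\epsilon/2^{m+2}.$$
Minimizing $\hat g$ in place of $g$ loses at most twice this supremum. Together with (6), this proves (5).

**Conclusion.** Initially $\mathrm{OPT}=\mathcal R$, and there are fewer than $2^m$ rounds. The output therefore satisfies $J(w)\ge\mathcal R$ and $\mathbb EJ(w)\le\mathcal R+\epsilon/2$. Markov's inequality gives success probability at least $1/2$.

If the total label length is $b$, one round increases it to at most $b+M(b+m)$. Here $M$ is polynomial in $b$, $\Lambda$ and $1/\epsilon$. For fixed $G$, the length thus stays polynomial in $\Lambda/\epsilon$. All rules can be tabulated in time $2^{O(b)}\mathrm{poly}(N,M)$. For a singleton team, the minimization is done by sorting the options and filling them greedily. This gives the stated running time.

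Finally, the sampler of Lemma 3 has polynomially many breakpoints. It depends on its seed only through a partition into polynomially many boxes. For fixed $\epsilon$, every $M$ is a constant. We can then try all $M$-tuples of boxes in every round and return the best output, in deterministic polynomial time. ∎

## Appendix C. Proof of Theorem 1(b)

For a weighted graph, let $\mathrm{mc}\in[1/2,1]$ be the largest fraction of edge weight in a cut. Approximating it within any constant factor above $16/17$ is NP-hard [24]. Hence so is estimating it to within $1/70$.

Put $\beta=\min(1,\Lambda-1)$. We build an instance in which $\mathcal R$ is a known affine function of $\mathrm{mc}$, with slope at least $\beta^2/(2m)$ in absolute value. This proves the claim.

### C.1 Building blocks

**Publishing.** The value of a node is a tuple of boundedly many fields, each with polynomial range. All tables therefore have polynomial size. A node *publishes* a field if all its descendants copy it. Other fields are copied only where stated.

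**Signs.** A *sign* takes the values $+1,0,-1$ with probabilities $\beta/\Lambda$, $1-2\beta/\Lambda$, $\beta/\Lambda$. Every function $w$ with values in $[0,\Lambda]$ satisfies $|\mathbb E[w(a)a]|\le\beta$. The laws $(\beta,1-\beta,0)$ and $(0,1-\beta,\beta)$ are feasible because $\beta\le\Lambda-1$. They have means $\pm\beta$.

**Freezing the other shifts.** Each construction has some *active* shifting nodes and terms $W_1,\dots,W_r\in[-1,1]$. Term $W_l$ is computable at a reward node $y_l$. Every inactive shifting node $k$ also draws and publishes an independent bit $d_k$ with mean $1/\Lambda$. Term $l$ contributes the reward
$$\frac1r\Big(1-\frac{1+W_l}2\prod_{k\in\Sigma\cap\mathrm{An}(y_l),\ k\text{ inactive}}d_k\Big)$$
at $y_l$. There are no other rewards.

The mean of this contribution involves only the ratios of ancestors of $y_l$, and $w_kd_k\le\Lambda d_k$. So $w_k=\Lambda d_k$ is optimal for every inactive node. This choice sets $d_k=1$ and leaves the node's other fields nominal. Hence
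$$\mathcal R=(1-W^*)/2, \tag{7}$$
where $W^*$ is the largest mean of $\frac1r\sum_lW_l$ when only the active nodes shift.

**Questions.** Draw an edge by weight, with a random orientation $(u,u')$. Let $v$ be $u$ or $u'$ with equal probability. The law $\kappa$ of $(u,v)$ is symmetric. Put $\sigma(u,v)=1$ if $u=v$, and $-1$ otherwise. For vectors $z,z'$ with entries in $[-1,1]$,
$$\mathbb E[\sigma(u,v)z_uz'_v]=\tfrac14\mathbb E[(z_u-z_{u'})(z'_u-z'_{u'})]\le\mathrm{mc}. \tag{8}$$
The inequality follows from Cauchy–Schwarz and convexity. Equality holds when $z=z'$ is the sign vector of a maximum cut.

### C.2 When (C1) fails

There are shifting nodes $i\prec j$ and a reward $y\in\mathcal Y_j$ with a simple path $v_0,\dots,v_s,y$ in the moral graph of $\mathrm{An}(y)$ that starts in $F_i$ and avoids $F_j$. We may assume that only $v_0$ lies in $F_i$. The active nodes are $i$ and $j$, and there is one term $W$.

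Let each $v_l$ draw an independent uniform key $K_l$ from a cyclic group. For each $l<s$, some node of $\mathrm{An}(y)$ has both $v_l$ and $v_{l+1}$ in its family. That node publishes $K_l-K_{l+1}$, or simply reads it if the node is $y$.

Since $v_s$ is a parent of $y$, the reward can recover $K_0$. The differences are independent of $K_0$, and no node of $F_j$ holds a key.

**Case 1: $v_0=i$.** Take a directed path from $i$ to $j$, and let $q$ be its first vertex in $F_j$. Then $q\ne i$, because $v_0\notin F_j$.

Node $i$ draws a question $u$ and a sign $a$. It publishes $K_0+\mathrm{code}(u,a)$, where the group is large enough for an injective code. The nodes strictly between $i$ and $q$ copy $u$, and $q$ draws $v\sim\kappa(\cdot\mid u)$. Node $j$ draws a sign $b$ and publishes $(v,b)$. Let $W=ab\,\sigma(u,v)$.

Let $\Pi$ consist of the differences and the padded code. Nominally, $\Pi$ is independent of $(u,v,a,b)$. The values in $F_i$ are functions of $(\Pi,u,a)$, and those in $F_j$ are functions of $(\Pi,v,b)$. Fix $\Pi$, average over $a$ and $b$, and apply (8). This gives $\mathbb E_P[w_iw_jW]\le\beta^2\mathrm{mc}$. Biasing both signs according to a maximum cut attains the bound. So $W^*=\beta^2\mathrm{mc}$.

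**Case 2: $v_0$ is a parent of $i$.** Use keys in $\mathbb Z_2$, and put $\xi=(-1)^{K_0}$. Node $v_0$ also draws an oriented edge $(u_+,u_-)$ by weight.

Node $i$ draws a sign $a$ and publishes $u_a$, where $u_0$ is a blank symbol. It does not record $a$ itself. Node $j$ draws and publishes a sign $b$. Let $W=\xi b$ if $u_a$ is not blank, and $W=0$ otherwise.

Fix the differences. Node $j$ sees only $u_a$, so its sign has mean $\beta z_{u_a}$ for some vector $z$ with entries in $[-1,1]$. Node $i$ sees $\xi$ and the edge, and chooses any feasible law $\rho$ for $a$. Therefore
$$W^*=\beta\max_z\ \mathbb E\max_\rho\ \xi\,(\rho_+z_{u_+}+\rho_-z_{u_-}).$$
The expression is convex in $z$, so we may take entries $\pm1$.

A cut edge contributes $\beta$ to the expectation. After averaging over $\xi$, an uncut edge contributes $\beta'$, which is half the length of the feasible range of $\rho_++\rho_-$. If $\beta=1$, this range lies in $[0,1]$. If $\beta=\Lambda-1$, it lies in $[\beta,2\beta]$. So $\beta'\le\beta/2$, and
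$$W^*=\beta\beta'+\beta(\beta-\beta')\,\mathrm{mc}.$$

By (7), the slope in both cases is at least $\beta^2/4\ge\beta^2/(2m)$.

### C.3 When (C1) holds and (C2) fails

Call a walk $k_0,\dots,k_r$ in the partner graph *violating* if $F_{k_0}\bowtie F_{k_1}\cap\dots\cap F_{k_r}$ fails. One exists, since every team can be traversed by a walk. Take a shortest one. Put
$$S=F_{k_1}\cap\dots\cap F_{k_{r-1}},\qquad A=F_{k_0}\cap S,\qquad B=F_{k_r}\cap S,\qquad C=A\cap B,$$
with $S=V$ if $r=1$. By minimality, $F_{k_0}\bowtie S$ and $F_{k_r}\bowtie S$.

In particular, $B\perp F_{k_0}\mid A$. If $A\bowtie B$ held, (R1) would give $F_{k_0}\bowtie B$, which is false. So some trail from a node $p\in A\setminus B$ to a node $q\in B\setminus A$ is active given $C$. Take a shortest such trail. Its colliders lie in $\mathrm{An}(C)$, and its other interior nodes lie outside $A\cup B$.

**No node of the walk is an ancestor of another.** We have $k_0\ne k_r$, since $p\in F_{k_0}\setminus F_{k_r}$. A repeated node or a chord would give a shorter walk with the same ends. That walk is not violating, so $F_{k_0}\bowtie S'\cap F_{k_r}$ for some $S'\supseteq S$. Together with $F_{k_0}\bowtie S$ and (4), this gives $F_{k_0}\bowtie B$, a contradiction. So the walk is an induced path, and $r<m$.

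Suppose $k_l\prec k_{l'}$ with $l<l'$, so that $l'\ge l+2$. Lemma 1, applied to $\{k_{l'},\dots,k_r\}$, gives $k_l\prec k_r$. Lemma 2(i) then gives $p\in F_{k_l}\cap F_{k_{r-1}}\subseteq F_{k_r}$, a contradiction. The case $l>l'$ is symmetric, using $q$.

If there is only one reward, any two nodes of the walk are therefore partners, and $r=1$. This proves the pairwise criterion of Section 5.1.

**Distributing the questions.** We first define a Bayesian network $X^0$ on $G$.

Suppose the trail has no collider. It then has a single source, and by the symmetry of $\kappa$ we may assume the source is not $q$. The source draws $u$. All other trail nodes copy it, except that $q$ draws $v\sim\kappa(\cdot\mid u)$.

Otherwise, deleting the $s\ge1$ colliders leaves segments $0,\dots,s$, with $p$ in the first and $q$ in the last. The source of segment $l$ draws an independent uniform key $K_l$, which the rest of the segment copies. The first collider draws $(u,v)\sim\kappa$ internally and records only $(u+K_0,\ v+K_1)$, which it publishes. Each later collider publishes the difference of its two adjacent keys. All publications reach $C$.

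In both cases, let $\Pi$ be the tuple of publications. It is independent of $(u,v)$. The vector $X^0_A$ determines $u$ and is a function of $(\Pi,u)$. The vector $X^0_B$ determines $v$ and is a function of $(\Pi,v)$.

Now apply Lemma 3 with $D=S$. It realizes $X^0_{F_{k_0}}$ as a function of $(\Pi,\omega,u)$ and $X^0_{F_{k_r}}$ as a function of $(\Pi,\omega,v)$, with $(\Pi,\omega)$ independent of $(u,v)$. By (8), all $[-1,1]$-valued functions $z_0$ and $z_r$ of these two families satisfy
$$\mathbb E[\sigma(u,v)\,z_0z_r]\le\mathrm{mc}. \tag{9}$$

**Rewards.** The active nodes are $k_0,\dots,k_r$. Each $k_l$ draws and publishes a sign $a_l$. In addition, $k_0$ publishes $u$ and $k_1$ publishes $v$. No active node sees these publications of another, since none descends from another. Let
$$W_1=\sigma(u,v)\,a_0a_1,\qquad W_l=a_{l-1}a_l\quad(2\le l\le r),$$
with $W_l$ placed at a common reward descendant of $k_{l-1}$ and $k_l$.

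Let $\beta z_l$ be the nominal average of $w_{k_l}a_l$ over $a_l$. Then $z_l\in[-1,1]$ is a function of $X^0_{F_{k_l}}$. We claim that the shifted mean of $\sum_lW_l$ is
$$\beta^2\,\mathbb E[\sigma z_0z_1+z_1z_2+\dots+z_{r-1}z_r]. \tag{10}$$

For $r=1$ this is immediate. For $r\ge2$, each of $A$ and $B$ lies in the families of two active nodes. So $\mathrm{An}(A\cup B)$, which contains the trail, has no active node. The only fresh randomness at $k_l$ is then $a_l$, and $w_{k_l}$ averages to one over $a_l$. Averaging over the signs gives (10).

For all $z_l\in[-1,1]$ and $\sigma=\pm1$,
$$\sigma z_0z_1+z_1z_2+\dots+z_{r-1}z_r\le r-1+\sigma z_0z_r .$$
By multilinearity it suffices to check values $\pm1$. There, if $\sigma z_0z_r=-1$, some term on the left equals $-1$.

By (9), it follows that $W^*\le\beta^2(r-1+\mathrm{mc})/r$. Equality holds when $k_0$ follows a maximum cut at $u$ and the other active nodes follow it at $v$. By (7), the slope is $\beta^2/(2r)\ge\beta^2/(2m)$. ∎

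## Appendix D. Remaining proofs

**Proof of Proposition 1.** Without partners, every team is a singleton. Step 2 of Appendix B shows that (3) then contains no unknown strategy. Using $g$ in place of $\hat g$ makes every round exact.

If there are two partners, let each draw a uniform vertex and a sign, and publish both. Freeze the other shifts, and put $W=ab\,\sigma(u,v)\kappa(u,v)$ at a common reward descendant. For a graph with $n$ vertices, (8) gives $W^*=\beta^2\mathrm{mc}/n^2$. Inverse-polynomial accuracy is therefore NP-hard. ∎

**Proof of Corollary 1.** In the causal relaxation, $F_j=\mathrm{An}(j)$. So $i\prec j$ gives $F_i\subseteq F_j$, which implies (C1). Each $F_T$ is closed under taking ancestors. If $A$ and $B$ are two such sets, every family in $A\cup B$ lies within $A$ or within $B$. No moral edge then joins $A\setminus B$ to $B\setminus A$, which gives (C2). The inequalities hold because the uncertainty sets are nested.

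For the simulation bound, give each shifting node $j$ a new parent $j^\circ$ whose only child is $j$. Node $j^\circ$ holds $n$ independent candidates drawn from the row of $P_j$. Nominally, $j$ selects one candidate uniformly.

Any shift of this selection induces a feasible shift of $P_j$. Conversely, given $w_j$, assign the weights $w_j(x_t)/n$ to the candidates $x_t$. Raise or lower them within $[0,\Lambda/n]$ until they sum to one. The expected total adjustment is at most $\sqrt{\Lambda/n}$. So the robust value changes by at most $m\sqrt{\Lambda/n}$, and $n$ can be chosen from $m,\Lambda,\epsilon$ alone.

The moral neighbors of $j^\circ$ form the old clique $F_j$. The new nodes can thus be removed from any path, and the diagram remains admissible.

In each round, the only ancestors of $F_T$ outside $F_T$ are nodes $i^\circ$ with $i\in U_T$, which (3) never reads. So Lemma 3 needs only forward sampling. A seed can be realized lazily, by storing one sample for each node and parent value queried.

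The numbers of rounds, episodes and options per context are all bounded in terms of $G,\Lambda,\epsilon$. Hence the output ratios can be evaluated at any point, recursively, with boundedly many calls. Estimate (1) by Monte Carlo from $O(\Lambda^{2m}/\epsilon^2)$ nominal episodes. Run the whole procedure a constant number of times, with each of the three accuracies set to $\epsilon/3$, and report the minimum. ∎

**Proof of Proposition 2.** Let two rows $p,p'$ be at total variation distance $\zeta$. Let $K$ be the kernel of a maximal coupling, so that $pK=p'$. If $\nu\le\Lambda p$, then $\nu K\le\Lambda p'$, and the distance from $\nu$ to $\nu K$ is at most $\Lambda\zeta$.

Let $\zeta_v(z)$ be the distance between the true and estimated rows of $v$ at parent value $z$. By the above, each shift of either model has a counterpart in the other whose rows differ by at most $\Lambda\zeta_v$. Let $Q$ be the member of this pair that is a shift of the true model. Coupling the two laws node by node bounds the difference of their values by $\Lambda\sum_v\mathbb E_Q\zeta_v$.

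If $P^b$ is the logging law, then $Q\le\Lambda^{m+h}P^b$. By the triangle inequality, $\mathbb E_{P^b}\zeta_v$ is at most the $\ell_1$ distance between the true and empirical logging laws of $X_{F_v}$. That distance has mean at most $\sqrt{N_v/n}$. ∎
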